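# Width Functions Select the Limit of Wide Deep Neural Networks with Finite Variance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep random network with Gaussian weights and a nonlinearity inside a linear envelope converges to a Gaussian process, whatever the relative rates at which its hidden layers grow. We ask whether this indifference to the width functions holds for all independent, identically distributed weights of finite variance. Among eventually monotone nonlinearities, it does exactly when the linear envelope condition holds. For a nonlinearity growing like $|u|^r$ and symmetric weights with a power tail of index $\nu\in(2,2r)$, we determine the outcome for every choice of width functions. With $D$ hidden layers, the possible limits form a $(D-1)$-parameter family. Each is the usual Gaussian process plus independent stable processes of indices $\nu/r,\dots,\nu/r^{D-1}$, whose intensities are limits of explicit monomials in the widths. Sequential and simultaneous wide limits can therefore differ. For equal widths we find the optimal moment condition for a Gaussian limit. Its exponent increases with depth from $2$ to $4-2/r$.

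## 1 Introduction

Gaussian process behaviour in wide networks is usually explained by the central limit theorem. With one hidden layer this explanation is complete, and finite variance of the summands is all that is needed (Neal, 1996). The argument can be repeated through a deep network if the layers are sent to infinity one after another (J. Lee et al., 2018).

Matthews et al. (2018) pointed out that growing the layers together is a different problem, because the error left in one layer might be amplified by the next. They described the shape of a network by *width functions* and proved that no such amplification occurs: all strictly increasing width functions give the same limit. Their experiments with equal, "largest first" and "largest last" widths agreed with this. They assumed Gaussian weights and a *linear envelope* for the nonlinearity.

Each assumption has since been relaxed, and both have come to look like technical conveniences. There are reasons to drop them together. Student-$t$ distributions have been studied as weight priors (Fortuin et al., 2022). The squared and cubed rectifiers of Cho and Saul (2009) lie outside the linear envelope, and the first is used in large models (So et al., 2021). With finite variance weights, such networks still have a Gaussian sequential limit. Can their width functions change the limit, and if so, to what?

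### 1.1 Our contributions

Our main result, Theorem 3, answers this question for power tails of index $\nu\in(2,2r)$. We attach to each hidden layer except the last a monomial in the widths, which we call its *load*. The output converges if and only if the loads converge to finite limits, and the limit is Gaussian if and only if they all vanish. Each layer with a positive limiting load contributes its own stable process. In one example, the three width functions tested by Matthews et al. give three different limits.

For general weights, Theorem 4 gives a Gaussian limit from one moment and bounded loads. Together the two theorems identify the optimal moment exponent at equal widths (Corollary 5). Four moments suffice at every depth for every continuous, polynomially bounded nonlinearity, and no smaller number does.

Finally, Theorem 6 shows that for eventually monotone nonlinearities the linear envelope is necessary and sufficient for universality over finite variance weights.

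### 1.2 Related work

Bracale et al. (2021) treat polynomial envelopes with Gaussian weights. Hanin (2023) allows polynomial growth, non-Gaussian weights and arbitrary relative widths, but assumes that all moments of the weights are finite. Golikov and Yang (2022) also assume all moments. Celli (2026) treats Lipschitz nonlinearities with a number of moments that grows exponentially in the depth. Jung et al. (2023) cover symmetric finite variance weights with bounded nonlinearities, and unbounded ones under further assumptions. They also remark that the earlier proofs adapt to finite variance, so the sufficiency half of Theorem 6 is expected. In none of these results does the limit depend on the relative widths. Some of them give rates or convergence in spaces of continuous functions, which we do not pursue.

Non-Gaussian wide limits are known for infinite variance weights (Neal, 1996; Favaro et al., 2023; Jung et al., 2023) and for dependent weights (H. Lee et al., 2023). In the setting of Favaro et al., sequential and simultaneous growth have the same limit but different rates. The closest antecedent of our stable indices is the work of Bordino et al. (2023). They use stable weights, a modified scaling and sequential growth, and show that a nonlinearity of order $r>1$ divides the stability index by $r$ at each layer. Here the weights have finite variance and the scaling is the standard one. The stable terms are absent from the sequential limit, and several can coexist with the Gaussian term.

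Our proofs use the classical principle that a large deviation of a heavy-tailed sum is caused by one summand (Nagaev, 1979). The recursion they lead to composes stable Laplace exponents, as in the cascades of Ruelle (1987). The fourth moment plays a similar role for extreme eigenvalues of random matrices (Bai and Yin, 1988; Auffinger et al., 2009).

## 2 The deep wide limits

### 2.1 The network and its sequential limit

Fix a countable set of inputs in $\mathbb R^M$, a number $D$ of hidden layers and a number $L$ of outputs. The widths are $H_\mu=h_\mu(n)$, where each width function tends to infinity with $n$. The activations are

$$
f_i^{(1)}(x)=\sum_{j=1}^M w_{ij}x_j+b_i^{(1)},\qquad
f_i^{(\mu+1)}(x)=\frac1{\sqrt{H_\mu}}\sum_{j=1}^{H_\mu}\epsilon^{(\mu+1)}_{ij}\,\phi\big(f_j^{(\mu)}(x)\big)+b_i^{(\mu+1)},
\tag{1}
$$

for $1\le\mu\le D$, and $f^{(D+1)}$ is the output. The nonlinearity $\phi$ is continuous, and all parameters are independent. The biases are $\mathcal N(0,C_b)$ with $C_b>0$, and the $w_{ij}$ are identically distributed centred normals. The $\epsilon_{ij}^{(\mu+1)}$ are copies of a variable $\epsilon$ with mean zero and variance one, whose law does not depend on $n$. Any other variance can be absorbed into $\phi$.

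Let $Z_1$ have the law of $f_1^{(1)}$, and let $Z_{\mu+1}$ be the centred Gaussian process with covariance

$$
C_b+\mathbb E\big[\phi(Z_\mu(x))\,\phi(Z_\mu(x'))\big].
$$

Write $G$ for $L$ independent copies of $Z_{D+1}$. If $\phi$ is polynomially bounded and we send first $H_1$, then $H_2$, and so on to infinity, the multivariate central limit theorem and the continuous mapping theorem give the limit $G$. This holds for every law of $\epsilon$ as above.

Following Matthews et al., we use the product topology. Convergence in distribution is then equivalent to convergence of the finite-dimensional marginals.

The first layer needs separate treatment because its fan-in is fixed, so heavy tails there can make the covariance of $Z_2$ infinite. Our convergence proofs use only that its units are i.i.d. with $\mathbb E|\phi(f^{(1)}_1(x))|^\nu<\infty$, for the exponent $\nu$ below. One may also regard its activities as the coordinates of an input of growing dimension, in which case every weight has the same law.

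### 2.2 Conditions on the nonlinearity and the weights

**Definition 1 (Order of a nonlinearity).** We say that $\phi$ has an *envelope of order* $r\ge1$ if $|\phi(u)|\le C(1+|u|^r)$. It has *exact order* $r$ if $\phi(u)/|u|^r$ has finite limits $\kappa_\pm$ as $u\to\pm\infty$, not both zero. In that case we put $\psi(u)=\kappa_\pm|u|^r$ for $\pm u\ge0$.

An envelope of order one is the linear envelope. We work under one of two conditions.

- **(M)** $2\le\nu\le2r$, $\phi$ has an envelope of order $r$, and $\mathbb E|\epsilon|^\nu<\infty$.
- **(P)** $2<\nu<2r$, $\phi$ has exact order $r$, $\epsilon$ is symmetric, and $t^\nu\Pr(|\epsilon|>t)\to c\in(0,\infty)$.

A standardised Student-$t$ variable with $\nu$ degrees of freedom has the tail required by (P).

### 2.3 The limits for all width functions

**Definition 2 (Loads).** For $1\le k\le D$, let

$$
\sigma_k=\prod_{l=k+1}^{D}H_l^{-(r-\nu/2)/r^{\,l-k}},\qquad
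\lambda_k=\frac{H_k^{1-\nu/2}}{\sigma_k}.
\tag{2}
$$

We call $\lambda_k$ the *load* of layer $k$.

Note that $\sigma_k\le\sigma_D=1$ and $\lambda_D\le 1$. Under (P), widening a layer lowers its own load and raises the loads of all earlier layers.

The limits are described by a recursion that runs from the output towards the input. Restrict all functions to $p$ inputs, and apply $\phi$ and $\psi$ coordinatewise on $\mathbb R^p$. For $\theta=(\theta_1,\dots,\theta_L)\in(\mathbb R^p)^L$ and independent copies $\epsilon_i$ of $\epsilon$, put

$$
N_\theta(y)=\mathbb E\Big|\sum_{i=1}^L\epsilon_i\langle\theta_i,y\rangle\Big|^{\nu/r},\qquad
\gamma=\frac\nu r\int_0^\infty\frac{1-\cos u}{u^{1+\nu/r}}\,du .
$$

For a function $F\ge0$ on $\mathbb R^p$, define

$$
TF(v)=\frac{c\,\Gamma(1-1/r)}2\Big[F(\psi(v))^{1/r}+F(\psi(-v))^{1/r}\Big].
\tag{3}
$$

Then set

$$
F_{D-1}(v)=\frac{c\gamma}2\Big[N_\theta(\psi(v))+N_\theta(\psi(-v))\Big],\qquad
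F_{k-1}=TF_k,\qquad
\Psi_k(\theta)=\mathbb E\,F_k(\phi(Z_k)).
\tag{4}
$$

Each $F_k$ is jointly continuous in $(\theta,v)$ and even in each argument. It is homogeneous of degree $\nu$ in $v$ and of degree

$$
\alpha_k=\nu/r^{D-k}\in(0,2)
$$

in $\theta$. By dominated convergence, $\Psi_k$ is continuous.

**Theorem 3.** *Let $D\ge2$ and assume (P). For $1\le k\le D-1$, the functions $e^{-\Psi_k}$ are the finite-dimensional characteristic functions of a symmetric $\alpha_k$-stable process $S_k$. Take $G,S_1,\dots,S_{D-1}$ independent.*

*(a) If $\lambda_k\to\lambda_k^*\in[0,\infty)$ for each $k\le D-1$, then the output converges in distribution to*

$$
G+\sum_{k=1}^{D-1}(\lambda_k^*)^{1/\alpha_k}S_k .
\tag{5}
$$

*(b) If $\max_k\lambda_k\to\infty$, then $|f_i^{(D+1)}(x)|\to\infty$ in probability for every $i$ and $x$.*

*(c) Every $\lambda^*\in[0,\infty)^{D-1}$ arises from strictly increasing width functions, and different values give different laws in (5).*

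*Consequently the output converges in distribution if and only if the loads have finite limits. The limit is Gaussian if and only if these are all zero.*

### 2.4 Moment conditions and the linear envelope

The next result needs neither symmetry nor a regular tail.

**Theorem 4.** *Assume (M). If the loads are bounded, then the output converges in distribution to $G$.*

When $\nu=2r$ the loads equal $H_k^{1-r}\le1$. Thus $2r$ moments suffice for arbitrary width functions, and for $r>1$ Theorem 3 shows that no smaller number does. Fewer are needed when the layers have the same size.

**Corollary 5.** *Let $r>1$, $D\ge2$ and $H_1=\dots=H_D=n$, and put*

$$
\nu_D=\frac{2\,(2r^D-r^{D-1}-r)}{r^D-1}.
$$

*If $\phi$ has an envelope of order $r$ and $\mathbb E|\epsilon|^{\nu_D}<\infty$, the output converges to $G$. Under (P), it converges to $G+S_1$ when $\nu=\nu_D$ and diverges when $\nu<\nu_D$.*

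**Proof.** The load $\lambda_k$ is $n$ raised to the power $1-\nu/2+(r-\nu/2)\sum_{j=1}^{D-k}r^{-j}$. For $\nu<2r$ this exponent is strictly decreasing in both $k$ and $\nu$. For $k=1$ it vanishes at $\nu=\nu_D\in(2,2r)$. Apply Theorems 3 and 4. ∎

The Gaussian and divergent cases are unchanged if the widths merely have bounded ratios. The exponent $\nu_D$ increases with $D$ to $4-2/r$, which gives the claim about four moments in Section 1.1.

At the other extreme, variance alone is insufficient even for a nonlinearity as mild as $u\log(e+|u|)$.

**Theorem 6.** *Let $D\ge2$, and suppose that $|\phi|$ is monotone on $(-\infty,-u_0]$ and on $[u_0,\infty)$ for some $u_0$. The following are equivalent.*

1. *The nonlinearity $\phi$ has a linear envelope.*
2. *The process $G$ is well defined, and the output converges to it for all width functions and all laws of $\epsilon$ with mean zero and variance one.*
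3. *With $H_1=\dots=H_D=n$, the outputs form a tight sequence for every symmetric law of $\epsilon$ with variance one.*

The proofs are given in Section 4 and the appendices. First we work out some examples.

## 3 Specific limits under the recursion

Take the Cho–Saul nonlinearity $\phi(u)=u_+^r$. Table 1 lists the optimal moment exponents.

| | Equal widths, $D=2$ | $D=3$ | $D=4$ | $D\to\infty$ | Arbitrary widths |
|---|---|---|---|---|---|
| $r=2$ | $8/3$ | $20/7$ | $44/15$ | $3$ | $4$ |
| $r=3$ | $3$ | $42/13$ | $33/10$ | $10/3$ | $6$ |

*Table 1: The number of moments of the weights needed to guarantee a Gaussian limit.*

The activities are non-negative, so the terms containing $\psi(-v)$ in (3) and (4) vanish. For one output the recursion gives

$$
\Psi_k(\theta)=c_k\,\mathbb E\big|\big\langle\theta,(Z_k)_+^{\,r^{D-k+1}}\big\rangle\big|^{\alpha_k}
$$

with a constant $c_k>0$. By the series representation of stable laws (Samorodnitsky and Taqqu, 1994), $S_k$ has the law of a multiple of

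$$
\sum_{m\ge1}\pm\,\Gamma_m^{-1/\alpha_k}\,\big(Z_{k,m}(x)\big)_+^{\,r^{D-k+1}}.
$$

Here the $\Gamma_m$ are the points of a unit Poisson process, the signs are fair, the $Z_{k,m}$ are copies of $Z_k$, and these ingredients are independent. Each term is a single unit of layer $k$ passed through all the remaining nonlinearities.

Now let $\epsilon$ be the standardised Student-$t$ variable with three degrees of freedom. Its density is $2/(\pi(1+t^2)^2)$, so $\nu=3$, $c=4/(3\pi)$ and $\mathbb E|\epsilon|=2/\pi$.

**The cubed rectifier.** For $r=3$ and $D=2$ we have $\lambda_1=\sqrt{H_2/H_1}$, $\alpha_1=1$ and $\gamma=\pi/2$. Thus $S_1$ is a Cauchy process, with

$$
\Psi_1(\theta)=\frac2{3\pi}\,\mathbb E\big|\langle\theta,(Z_1)_+^9\rangle\big| .
$$

The largest first, equal and largest last widths of Matthews et al. are $(2n,n)$, $(n,n)$ and $(n,2n)$. Their limits are respectively

$$
G+S_1/\sqrt2,\qquad G+S_1,\qquad G+\sqrt2\,S_1 ,
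$$

whereas the sequential limit is $G$. With three or more hidden layers of equal width, the output diverges.

**The squared rectifier.** For $r=2$ and equal widths, the largest load is $\lambda_1=n^{-2^{-D}}$, so the limit is $G$ at every depth. For the widths $(n,\dots,n,n^2)$, every load $\lambda_1,\dots,\lambda_{D-1}$ equals one. The limit is then $G+S_1+\dots+S_{D-1}$, with stable indices $3/2,3/4,\dots,3/2^{D-1}$ all present. Adding units to the last hidden layer has destroyed the Gaussian limit.

## 4 Proof of the main theorems

We begin with an informal sketch. One large weight can make one activation large, and a superlinear $\phi$ amplifies it. Another large weight can then pass it to the next layer. A unit of layer $k$ whose activity, divided by $\sqrt{H_k}$, equals $v$ starts a chain of this kind that reaches the output with probability of order $|v|^\nu/\sigma_k$. The $H_k$ typical units therefore start about $\lambda_k$ chains.

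Under (P) the output has infinite variance at every finite width, so we cannot work with its moments. The proof instead makes two passes. A forward induction shows that the bulk of each layer is Gaussian and bounds its outliers. A backward induction then computes the characteristic function exactly in the limit.

Fix $p$ inputs and define the normalised activities

$$
v_j^{(\mu)}=\phi(f_j^{(\mu)})/\sqrt{H_\mu}\in\mathbb R^p .
$$

Given the array $v^{(\mu)}=v$, the activations of the next layer are independent copies of

$$
f=b\mathbf 1+\sum_j\xi_j,\qquad \xi_j=\epsilon_jv_j,\qquad b\sim\mathcal N(0,C_b).
\tag{6}
$$

For $2\le\mu\le D$ let $R_\mu=(H_\mu\sigma_{\mu-1})^{1/\nu}$. This will be the size of the relevant outlying activations. Since $\sigma_\mu=H_\mu^{r-\nu/2}\sigma_{\mu-1}^r$,

$$
R_\mu^{r\nu}=H_\mu^{\nu/2}\sigma_\mu=H_\mu/\lambda_\mu,\qquad R_\mu^{2r}=H_\mu\,\sigma_\mu^{2/\nu}.
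\tag{7}
$$

In particular $R_\mu\to\infty$ whenever $\lambda_\mu$ is bounded. Constants $C$ may change from line to line but do not depend on $n$. For $A\ge1$, $\chi_A:\mathbb R^p\to[0,1]$ denotes a continuous, compactly supported function equal to one on $\{|z|\le A\}$.

### 4.1 The forward induction

**Definition 7 (Regular arrays).** Let $\sigma=\sigma(n)\in(0,1]$. A sequence of finite arrays $v=(v_j)$ in $\mathbb R^p$, indexed by $n$, is *regular with limit $K$ at scale $\sigma$* if

$$
\sum_jv_jv_j^\top\to K,\qquad \max_j|v_j|\to0,\qquad \sum_j|v_j|^\nu=O(\sigma).
$$

A random sequence is regular if the two limits hold in probability and the last sum is $O_P(\sigma)$. We write $Z$ for a $\mathcal N(0,K+C_b\mathbf 1\mathbf 1^\top)$ vector.

The first lemma lets us treat the previous layer as deterministic.

**Lemma 8 (Transfer).** *Let $e_n$ be measurable functions of arrays. If $e_n(v)\to0$ for every deterministic regular sequence with given $K$ and $\sigma$, then $e_n(v)\to0$ in probability for every random one.*

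**Proof.** Given $\eta>0$, choose $\delta_n\to0$ and $C$ so that, for large $n$, the random array lies with probability at least $1-\eta$ in

$$
\mathcal V_n=\Big\{v:\ \Big\|\sum_jv_jv_j^\top-K\Big\|+\max_j|v_j|\le\delta_n,\ \ \sum_j|v_j|^\nu\le C\sigma\Big\}.
$$

Any selection of one array from each $\mathcal V_n$ is regular. Hence $\sup_{\mathcal V_n}|e_n|\to0$. ∎

Taking $e_n$ to be a conditional probability transfers statements of convergence in probability about the next layer. It also transfers tightness, because $X_n$ is tight exactly when $\Pr(|X_n|>a_n)\to0$ for every sequence $a_n\to\infty$.

**Lemma 9 (Splitting).** *Let $v$ be a deterministic regular sequence at scale $\sigma$. Suppose that $H\to\infty$ and $R=(H\sigma)^{1/\nu}\to\infty$. Then the vector $f$ in (6) converges in distribution to $Z$. Moreover $f=Y+B$, where every moment of $Y$ is bounded in $n$, and independent copies $B_1,\dots,B_H$ of $B$ satisfy*

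$$
\sum_{i=1}^H|B_i|^q=
\begin{cases}
o_P(R^q)&\text{for }q\ge\nu,\text{ under (M)},\\
O_P(R^q)&\text{for }q>\nu,\text{ under (P)}.
\end{cases}
$$

The proof is in Appendix A. We use the splitting through the inequality

$$
|Y+B|^q\,\mathbb 1\{|Y+B|>A\}\le 2^{q+1}|Y|^{q+1}/A+2^q|B|^q,
\tag{8}
$$

which follows by considering which of $|Y|$ and $|B|$ is larger.

**Proposition 10 (Regularity of the layers).** *Suppose that the loads are bounded. Then $v^{(\mu)}$ is regular with limit $K_\mu=\mathbb E[\phi(Z_\mu)\phi(Z_\mu)^\top]$ at scale $\sigma_\mu$. This holds for $\mu\le D$ under (M), and for $\mu\le D-1$ under (P).*

**Proof.** The activities of the first layer are i.i.d. with finite $\nu$-th moment. This gives the first two conditions for $\mu=1$, and also $\sum_j|v_j^{(1)}|^\nu=O_P(H_1^{1-\nu/2})=O_P(\sigma_1)$.

Suppose that the claim holds for $\mu-1$. By Lemma 8 we may take $v^{(\mu-1)}$ deterministic. Write $H=H_\mu$ and $R=R_\mu$, and split the activations of layer $\mu$ as $f_i=Y_i+B_i$. The envelope, Lemma 9 with $q=r\nu$, and (7) give

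$$
\sum_i|v_i^{(\mu)}|^\nu\le CH^{-\nu/2}\sum_i\big(1+|Y_i|^{r\nu}+|B_i|^{r\nu}\big)=O_P(H^{1-\nu/2}+\sigma_\mu)=O_P(\sigma_\mu).
$$

Next, $\sum_i|B_i|^{2r}=o_P(H)$. Under (M) this follows from Lemma 9 and $R^{2r}\le H$. Under (P) it follows because $\sigma_\mu\to0$ for $\mu<D$, so that $R^{2r}=o(H)$. By (8) and Markov's inequality, for every $\eta>0$,

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\Pr\Big(\frac1H\sum_i|f_i|^{2r}\,\mathbb 1\{|f_i|>A\}>\eta\Big)=0 .
\tag{9}
$$

Units with $|f_i|\le A$ have $|v_i^{(\mu)}|^2\le CA^{2r}/H$, and (9) controls the others. Hence $\max_i|v_i^{(\mu)}|\to0$ in probability.

Finally, Chebyshev's inequality and the convergence of $f_i$ in distribution to $Z_\mu$ show that

$$
\frac1H\sum_i\chi_A(f_i)\,\phi(f_i)\phi(f_i)^\top\to\mathbb E\big[\chi_A(Z_\mu)\,\phi(Z_\mu)\phi(Z_\mu)^\top\big]
$$

in probability. Equation (9) allows us to remove the cutoff. ∎

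**Proof of Theorem 4.** The array $v^{(D)}$ is regular, and the outputs are independent given this array. For a deterministic regular array with limit $K_D$, each output converges to $Z_{D+1}$ by Lemma 9. Apply Lemma 8 to the difference between the conditional characteristic function and that of $G$, and take expectations. ∎

### 4.2 The backward induction

Assume (P) for the rest of Section 4, and let $\tau(dt)=\frac{c\nu}2|t|^{-\nu-1}dt$ on $\mathbb R\setminus\{0\}$. The next lemma says that a layer is seen at only two scales. At scale one it is Gaussian, and at scale $R$ it is governed by a single summand.

**Lemma 11 (Two scales).** *Let $v$, $H$ and $R$ be as in Lemma 9. Let $s>\nu$, and suppose that $HR^{-s}\to\ell\in[0,\infty)$. Let $\zeta_n:\mathbb R^p\to\mathbb R$ be continuous functions with*

$$
|\zeta_n(z)|\le C\min\{1,\;R^{-s}(1+|z|^s)\}.
$$

*Suppose that $R^s\zeta_n(z)\to\zeta_0(z)$ and $\zeta_n(Rz)\to\zeta_\infty(z)$, both locally uniformly. Then*

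$$
H\,\mathbb E\,\zeta_n(f)=\ell\,\mathbb E\,\zeta_0(Z)+\frac1\sigma\sum_j\int\zeta_\infty(tv_j)\,\tau(dt)+o(1).
$$

This is also proved in Appendix A. To apply it, note that $R^{-r}\phi(Rz)\to\psi(z)$ locally uniformly as $R\to\infty$. Indeed, $|\phi(u)-\psi(u)|\le\eta|u|^r+C_\eta$ for every $\eta>0$.

**Proof of Theorem 3(a).** For a continuous $F\ge0$ that is homogeneous of degree $\nu$, define

$$
X_\mu(F)=\frac1{\sigma_\mu}\sum_jF(v_j^{(\mu)}).
$$

By Proposition 10, these variables are tight for $\mu\le D-1$.

*The last hidden layer.* Let $U(y)=\mathbb E[1-\cos(\sum_i\epsilon_i\langle\theta_i,y\rangle)]$. This function is continuous, takes values in $[0,2]$, and equals $\frac12\sum_i\langle\theta_i,y\rangle^2+o(|y|^2)$ near zero. Take $R=R_D$, so that $R^r=\sqrt{H_D}$, and put $\zeta_n(z)=U(R^{-r}\phi(z))$.

Given $v^{(D-1)}$, the output without its biases is a sum of $H_D$ i.i.d. symmetric terms. Its conditional characteristic function at $\theta$ is therefore

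$$
(1-a_n/H_D)^{H_D},\qquad a_n=H_D\,\mathbb E\big[\zeta_n(f_1^{(D)})\,\big|\,v^{(D-1)}\big].
$$

Lemma 11 applies with $s=2r$, $\ell=1$, $\zeta_0(z)=\frac12\sum_i\langle\theta_i,\phi(z)\rangle^2$ and $\zeta_\infty=U\circ\psi$. A change of variables gives

$$
\int_0^\infty(1-\cos(at^r))\,\nu t^{-\nu-1}dt=\gamma|a|^{\nu/r},
$$

so that $\int U(\psi(tv))\,\tau(dt)=F_{D-1}(v)$. Using Lemma 8, we obtain

$$
a_n=\tfrac12\sum_i\theta_i^\top K_D\theta_i+X_{D-1}(F_{D-1})+o_P(1).
$$

The sequence $a_n$ is tight and $|1-a_n/H_D|\le1$. We may therefore replace $(1-a_n/H_D)^{H_D}$ by $e^{-a_n}$ and take expectations. Restoring the biases, and writing $\widehat G$ for the characteristic function of $G$, gives

$$
\mathbb E\exp\Big(\mathrm i\sum_i\langle\theta_i,f_i^{(D+1)}\rangle\Big)=\widehat G(\theta)\;\mathbb E\,e^{-X_{D-1}(F_{D-1})}+o(1).
\tag{10}
$$

*The intermediate layers.* Let $2\le\mu\le D-1$ and $R=R_\mu$. By homogeneity and (7),

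$$
X_\mu(F_\mu)=\sum_jF_\mu\big(R^{-r}\phi(f_j^{(\mu)})\big).
$$

Put $\zeta_n(z)=1-\exp\{-F_\mu(R^{-r}\phi(z))\}$. Conditional independence gives

$$
\mathbb E\big[e^{-X_\mu(F_\mu)}\,\big|\,v^{(\mu-1)}\big]=\Big(1-\mathbb E\big[\zeta_n(f_1^{(\mu)})\,\big|\,v^{(\mu-1)}\big]\Big)^{H_\mu}.
$$

Now Lemma 11 applies with $s=r\nu$, $\ell=\lambda_\mu^*$, $\zeta_0=F_\mu\circ\phi$ and $\zeta_\infty=1-e^{-F_\mu\circ\psi}$. For $a\ge0$,

$$
\int_0^\infty(1-e^{-at^{r\nu}})\,\nu t^{-\nu-1}dt=\Gamma(1-1/r)\,a^{1/r},
$$

so that $\int\zeta_\infty(tv)\,\tau(dt)=TF_\mu(v)=F_{\mu-1}(v)$. Passing to the exponential as before,

$$
\mathbb E\,e^{-X_\mu(F_\mu)}=e^{-\lambda_\mu^*\Psi_\mu(\theta)}\;\mathbb E\,e^{-X_{\mu-1}(F_{\mu-1})}+o(1).
\tag{11}
$$

*The first layer.* By the law of large numbers,

$$
X_1(F_1)=\frac{\lambda_1}{H_1}\sum_jF_1(\phi(f_j^{(1)}))\to\lambda_1^*\Psi_1(\theta)
$$

in probability. Combining this with (10) and (11), the characteristic function of the output converges to

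$$
\widehat G(\theta)\exp\Big(-\sum_{k=1}^{D-1}\lambda_k^*\Psi_k(\theta)\Big).
\tag{12}
$$

This function is continuous, so Lévy's continuity theorem gives convergence in distribution. It is the characteristic function of (5), once the existence of the $S_k$ is established below. ∎

**Proof of Theorem 3(c) and existence of the $S_k$.** Given $\lambda^*$, take $H_D=n$ and define successively, for $k=D-1,\dots,1$,

$$
H_k=\Big\lceil\big(\sigma_k\,(\lambda_k^*+1/n)\big)^{-2/(\nu-2)}\Big\rceil .
$$

This is well defined because $\sigma_k$ involves only later widths. Since $\sigma_k\to0$, we have $H_k\to\infty$ and $\lambda_k\to\lambda_k^*$. Passing to a subsequence makes all the widths strictly increasing.

Thus (12) is a characteristic function for every $\lambda^*$. Take $\lambda_k^*=a^{\alpha_k}$ and the other coordinates zero, replace $\theta$ by $\theta/a$, and let $a\to\infty$. The limit $e^{-\Psi_k(\theta)}$ is continuous, so it is a characteristic function. These laws are consistent as the finite set of inputs varies, being limits of consistent families. They are symmetric $\alpha_k$-stable because $\Psi_k$ is even and homogeneous of degree $\alpha_k$.

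For one input and one output, $\Psi_k(\theta)=\Psi_k(1)|\theta|^{\alpha_k}$. At least one of $\psi(v)$ and $\psi(-v)$ is non-zero when $v\ne0$, so (3) and (4) give $F_k(v)>0$ for $v,\theta\ne0$. Since $Z_k(x)$ has full support, $\Psi_k(1)>0$. The indices $\alpha_k$ are distinct and less than two. Hence (12) determines $\lambda^*$, and it is Gaussian only when $\lambda^*=0$. ∎

### 4.3 Divergence

We need two standard bounds, derived in Appendix B.

**Lemma 12.** *Let $p=1$, and let $\epsilon$ be any symmetric variable of variance one. For $f$ as in (6),*

$$
\Pr(f>t)\ge\tfrac18\min\Big\{1,\sum_j\Pr(|\xi_j|>t)\Big\}\qquad(t>0),
\tag{13}
$$

$$
\Pr(|f|\le t)\le Ct\Big(\sum_j\min\{1,v_j^2\}\Big)^{-1/2}\qquad(t\ge1),
\tag{14}
$$

*where $C$ depends only on the law of $\epsilon$.*

**Proof of Theorem 3(b).** Fix one input. All parameters are symmetric, so replacing $\phi(u)$ by $\phi(-u)$ leaves the law of the output unchanged. We may therefore assume that $|\phi(u)|\ge(u/A)^r\ge1$ for $u\ge u_1$, for some constants $A,u_1>0$.

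By passing to subsequences, assume that every load converges in $[0,\infty]$. Let $k$ be the largest index with $\lambda_k\to\infty$. Then $k<D$, and $R_\mu\to\infty$ for $\mu>k$ by (7). Write $X_\mu=\sigma_\mu^{-1}\sum_j|v_j^{(\mu)}|^\nu$.

Given the earlier layers, the activations of layer $k$ are independent. By symmetry, each exceeds $u_1$ with probability at least $\frac12\Pr(b>u_1)>0$. Hence

$$
X_k=\frac{\lambda_k}{H_k}\sum_j|\phi(f_j^{(k)})|^\nu\to\infty\quad\text{in probability}.
$$

Suppose that $X_{\mu-1}\to\infty$ in probability, where $k<\mu\le D$. Let $J_\mu$ count the activations of layer $\mu$ that exceed $AR_\mu$. Condition (P) implies $\Pr(|\epsilon|>t)\ge c'\min\{1,t^{-\nu}\}$ for some $c'>0$ and all $t>0$. By (13), $J_\mu$ is conditionally binomial with mean at least

$$
c''H_\mu\min\Big\{1,\frac{\sigma_{\mu-1}X_{\mu-1}}{(AR_\mu)^\nu}\Big\}=c''\min\{H_\mu,\;A^{-\nu}X_{\mu-1}\}
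$$

for some $c''>0$. Thus $J_\mu\to\infty$ in probability. For large $n$, each counted unit satisfies $|v_j^{(\mu)}|^\nu\ge R_\mu^{r\nu}H_\mu^{-\nu/2}=\sigma_\mu$. So $X_\mu\ge J_\mu$, and the induction continues.

At $\mu=D$ we have $\sigma_D=1$, so the number of units with $|v_j^{(D)}|\ge1$ tends to infinity in probability. The claim follows from (14). ∎

The final assertion of Theorem 3 follows by applying (a), (b) and (c) along subsequences. Theorem 6 uses a similar counting argument, which is given in Appendix B.

## 5 Keeping or avoiding Gaussian process behaviour

If a Gaussian limit is wanted, our results offer three ways to secure it. One can stay inside the linear envelope, use weights with four moments and comparable widths, or make the early layers wide enough to keep the loads small.

Matthews et al., following Neal (1996), also discuss why one might want to avoid this limit: it retains no individual hidden features. The remedies they list are narrow layers, infinite variance and coupled weights. Theorem 3 achieves the same end with every layer wide and every weight independent with finite variance. The shape of the network determines which layers retain features.

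These features are shared between outputs. To see this, take one input and two outputs, and put $\alpha=\nu/r<2$. By (3) and (4), $\Psi_k(\theta_1,\theta_2)$ is a positive multiple of $(\mathbb E|\theta_1\epsilon_1+\theta_2\epsilon_2|^\alpha)^{\alpha_k/\alpha}$. For $yz\ne0$,

$$
\tfrac12\big(|y+z|^\alpha+|y-z|^\alpha\big)\le(y^2+z^2)^{\alpha/2}<|y|^\alpha+|z|^\alpha .
$$

By symmetry, $\mathbb E|\epsilon_1+\epsilon_2|^\alpha<2\,\mathbb E|\epsilon|^\alpha$. Since $\alpha_k\le\alpha$, it follows that $\Psi_k(1,1)<\Psi_k(1,0)+\Psi_k(0,1)$ for every $k$. The outputs in (5) are therefore dependent whenever $\lambda^*\neq0$, whereas those of $G$ are independent. We have not studied whether this improves prediction.

## 6 Conclusions

For eventually monotone nonlinearities, the linear envelope marks the exact range in which finite variance guarantees a Gaussian limit. Outside it, the width functions are part of the specification of the limiting model, and a sequential calculation can give the wrong answer for a network of equal widths. For power tails with $2<\nu<2r$, the effect of the widths is captured entirely by $D-1$ loads.

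Our classification does not cover asymmetric or irregular tails, or the boundary index $\nu=2r$. In those cases Theorem 4 gives only a sufficient condition for a Gaussian limit. Rates of convergence would also be of interest, since the load $n^{-2^{-D}}$ in Section 3 suggests that they can be very slow.

## Appendix A. Proofs of the single layer lemmas

We use Rosenthal's inequality (Petrov, 1995, Chapter 2), applied coordinatewise. For independent centred vectors $W_j$ in $\mathbb R^p$ and $q\ge2$, it states that

$$
\mathbb E\Big|\sum_jW_j\Big|^q\le C_{p,q}\Big[\Big(\sum_j\mathbb E|W_j|^2\Big)^{q/2}+\sum_j\mathbb E|W_j|^q\Big].
$$

Indices with $v_j=0$ are discarded throughout.

### A.1 Proof of Lemma 9

Let $m=\max_j|v_j|$, so that $m\to0$. For $\eta>0$,

$$
\sum_j\mathbb E\big[|\xi_j|^2;\,|\xi_j|>\eta\big]\le\Big(\sum_j|v_j|^2\Big)\mathbb E\big[\epsilon^2;\,|\epsilon|>\eta/m\big]\to0 .
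$$

The Lindeberg–Feller theorem gives the convergence of $f$ to $Z$. This step does not involve $H$ or $R$.

Put $\xi_j'=\xi_j\mathbb 1\{|\xi_j|>1\}$, $B=\sum_j(\xi_j'-\mathbb E\xi_j')$ and $Y=f-B$. Then $Y-b\mathbf 1$ is a sum of independent centred vectors of norm at most two, with bounded total variance. Rosenthal's inequality bounds all its moments.

Under (M),

$$
\beta:=\sum_j\mathbb E|\xi_j'|^\nu\le\Big(\sum_j|v_j|^\nu\Big)\mathbb E\big[|\epsilon|^\nu;\,|\epsilon|>1/m\big]=o(\sigma).
$$

Since $|\xi_j'|^2\le|\xi_j'|^\nu$ and $\sigma\le1$, we get $\mathbb E|B|^\nu\le C(\beta^{\nu/2}+\beta)=o(\sigma)$. Thus $\sum_i|B_i|^\nu=o_P(H\sigma)=o_P(R^\nu)$. For $q\ge\nu$, use $\sum_i|B_i|^q\le(\sum_i|B_i|^\nu)^{q/\nu}$.

Under (P), symmetry makes the centring unnecessary, and for all $t>0$,

$$
\sum_j\Pr(|\xi_j|>t)\le C\sigma t^{-\nu}.
\tag{15}
$$

For $t\ge1$ let $B^t=\sum_j\xi_j\mathbb 1\{1<|\xi_j|\le t\}$. Integrating (15), the second moments of these summands add up to at most $C\sigma$, because $\nu>2$. For $q>\nu$, their $q$-th moments add up to at most $C\sigma t^{q-\nu}$. Hence

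$$
\mathbb E|B^t|^q\le C\sigma t^{q-\nu}.
\tag{16}
$$

Fix $A\ge1$. By (15), with probability at least $1-CA^{-\nu}$ we have $B_i=B_i^{AR}$ for all $i\le H$. By (16), $\mathbb E\sum_i|B_i^{AR}|^q\le CA^{q-\nu}R^q$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 11

The limits $\zeta_0$ and $\zeta_\infty$ are continuous, and they inherit the bounds

$$
|\zeta_0(z)|\le C(1+|z|^s),\qquad |\zeta_\infty(z)|\le C\min\{1,|z|^s\}.
$$

Fix $\delta\in(0,1)$. Let $E_j=\{|\xi_j|>\delta R\}$ and $E=\bigcup_jE_j$. By (15),

$$
H\sum_j\Pr(E_j)\le C\delta^{-\nu}.
\tag{17}
$$

The constants $C$ below do not depend on $\delta$ or $A$.

*No large summand.* We have $\Pr(E)\to0$, and $f$ converges in distribution to $Z$. Local uniform convergence of $R^s\zeta_n$ therefore gives

$$
H\,\mathbb E[\zeta_n(f)\chi_A(f);E^c]\to\ell\,\mathbb E[\zeta_0(Z)\chi_A(Z)].
$$

For large $n$ we have $\delta R\ge1$, and $f=Y+B^{\delta R}$ on $E^c$. By (8) and (16), both with $q=s$,

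$$
H\,\mathbb E\big[|\zeta_n(f)|(1-\chi_A(f));E^c\big]\le CHR^{-s}\big(A^{-1}+\sigma(\delta R)^{s-\nu}\big)\le C(A^{-1}+\delta^{s-\nu}).
$$

Letting $A\to\infty$,

$$
\limsup_{n\to\infty}\big|H\,\mathbb E[\zeta_n(f);E^c]-\ell\,\mathbb E\,\zeta_0(Z)\big|\le C\delta^{s-\nu}.
\tag{18}
$$

*One large summand.* The events $E_j$ are independent, so

$$
\mathbb E\Big|\mathbb 1_E-\sum_j\mathbb 1_{E_j}\Big|\le\Big(\sum_j\Pr(E_j)\Big)^2\le C\delta^{-2\nu}H^{-2}.
$$

Since the $\zeta_n$ are uniformly bounded, $H\,\mathbb E[\zeta_n(f);E]=H\sum_j\mathbb E[\zeta_n(f);E_j]+o(1)$.

We next replace $\zeta_n(f)$ by $\zeta_\infty(\xi_j/R)$ in the $j$-th term. The error has three parts.

1. The events $\{|\xi_j|>AR\}$ contribute at most $CA^{-\nu}$ in total, by (15).
2. The vector $f-\xi_j$ is independent of $\xi_j$, and its second moment is bounded uniformly in $j$ and $n$. By (17), the events $E_j\cap\{|f-\xi_j|>\sqrt R\}$ contribute at most $C\delta^{-\nu}/R$.
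3. On the rest of $E_j$, we have $|\xi_j/R|\le A$ and $|f/R-\xi_j/R|\le R^{-1/2}$. There $\zeta_n(f)-\zeta_\infty(\xi_j/R)\to0$ uniformly, so the contribution is $o(1)$ by (17).

Letting $n\to\infty$ and then $A\to\infty$ gives

$$
H\,\mathbb E[\zeta_n(f);E]=H\sum_j\mathbb E[\zeta_\infty(\xi_j/R);E_j]+o(1).
\tag{19}
$$

By (P), the measures $t^\nu\Pr(\epsilon/t\in\cdot\,)$, restricted to $\{|u|>\delta\}$, converge weakly to the restriction of $\tau$ as $t\to\infty$. The functions $u\mapsto\zeta_\infty(ue)$, for unit vectors $e$, are uniformly bounded and equicontinuous on compact sets. Hence, uniformly in $e$,

$$
t^\nu\,\mathbb E\big[\zeta_\infty(\epsilon e/t);\,|\epsilon|>\delta t\big]\to\int_{|u|>\delta}\zeta_\infty(ue)\,\tau(du).
$$

Apply this with $e_j=v_j/|v_j|$ and $t_j=R/|v_j|$. We have $\min_jt_j\to\infty$, and the numbers $Ht_j^{-\nu}=|v_j|^\nu/\sigma$ have bounded sum. The right side of (19) is therefore

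$$
\frac1\sigma\sum_j|v_j|^\nu\int_{|u|>\delta}\zeta_\infty(ue_j)\,\tau(du)+o(1).
$$

Including the region $|u|\le\delta$ changes this by at most $C\delta^{s-\nu}$. By scaling, $|v_j|^\nu\int\zeta_\infty(ue_j)\,\tau(du)=\int\zeta_\infty(tv_j)\,\tau(dt)$. Combine this with (18) and let $\delta\to0$. ∎

## Appendix B. Necessity of the linear envelope

### B.1 Proof of Lemma 12

Lévy's inequality for independent symmetric variables $W_j$ states that $\Pr(\max_j|W_j|>t)\le2\Pr(|\sum_jW_j|>t)$ (Ledoux and Talagrand, 1991, Chapter 2). Counting the bias as a summand and using the symmetry of $f$,

$$
\Pr(f>t)\ge\tfrac14\Pr\big(\max_j|\xi_j|>t\big)\ge\tfrac14\Big(1-e^{-\sum_j\Pr(|\xi_j|>t)}\Big).
$$

Since $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$, this gives (13).

Let $Q(W;a)=\sup_y\Pr(y\le W\le y+a)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that, for independent $W_j$ and $0<a_j\le a$,

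$$
Q\Big(\sum_jW_j;a\Big)\le Ca\Big(\sum_ja_j^2\big(1-Q(W_j;a_j)\big)\Big)^{-1/2}.
$$

Take $W_j=\xi_j$, $a=2t$ and $a_j=\min\{1,|v_j|\}$. An interval of length one cannot meet both $(-\infty,-1]$ and $[1,\infty)$, so

$$
Q(\xi_j;a_j)\le Q(\epsilon;1)\le1-\Pr(\epsilon\ge1).
$$

The last probability is positive because $\epsilon$ is symmetric with variance one. Adding the independent bias cannot increase $Q$, which proves (14). ∎

### B.2 Proof of Theorem 6

Theorem 4 with $r=1$ and $\nu=2$ shows that statement 1 implies statement 2, since every load then equals one. Statement 2 clearly implies statement 3.

Suppose that statement 1 fails. Reflecting $\phi$ if necessary, we may assume that $\limsup_{u\to+\infty}|\phi(u)|/u=\infty$. Then $|\phi|$ is non-decreasing and unbounded on $[u_0,\infty)$. Choose increasing points $u_m\ge\max\{1,u_0\}$, for $m\ge1$, such that the integers $n_m=\lfloor\phi(u_m)^2\rfloor$ are strictly increasing and satisfy $n_m\ge8^mu_m^2$.

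Let $|\epsilon|$ take the value $u_m\sqrt{n_m}$ with probability $2^m/n_m^2$. These atoms contribute at most $\sum_m4^{-m}=1/3$ to the second moment, and hence also to the total mass. Place the remaining mass at a single point chosen so that $\mathbb E\epsilon^2=1$, and give $\epsilon$ an independent fair sign.

Fix one input and let $n=n_m\to\infty$. Define

$$
V_\mu=\sum_j\min\{1,|v_j^{(\mu)}|^2\}.
$$

By the law of large numbers there is $\beta\in(0,1)$ such that, with probability tending to one, at least $\beta n$ units of the first layer have $|v_j^{(1)}|>n^{-1/2}$. For each of them, $\Pr(|\xi_j|>u_m)\ge2^m/n^2$. On this event, (13) shows that the number of second layer activations exceeding $u_m$ is conditionally binomial with mean at least $\beta2^m/8$. Each such unit has $|v_i^{(2)}|\ge|\phi(u_m)|/\sqrt n\ge1$. Thus $V_2\to\infty$ in probability.

Suppose that $V_\mu\to\infty$ in probability for some $\mu<D$, and fix $t\ge\max\{1,u_0\}$. By (14) and symmetry, the conditional probability that an activation of layer $\mu+1$ exceeds $t$ tends to $1/2$ in probability. With probability tending to one, at least a third of them do so, and then

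$$
V_{\mu+1}\ge\tfrac13\min\{n,\phi(t)^2\}.
$$

Since $t$ is arbitrary, $V_{\mu+1}\to\infty$ in probability.

By induction $V_D\to\infty$ in probability. Then (14) gives $|f_1^{(D+1)}(x)|\to\infty$ in probability along $n_m$, so statement 3 fails. ∎
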